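# LinkCheck: When Distant Nodes Select Quantum Links as Cheaply as Co-located Ones

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two distant nodes can find the best of several noisy entanglement links by network benchmarking. An observer holding both halves of every pair would need fewer pairs. We ask when the distant nodes can match this observer, including the leading constant of the cost. For one-way protocols, a class that contains LinkSelFiE, we settle the question on every instance. As the error probability δ tends to zero, they match the observer if and only if the pairs in the observer's optimal allocation carry, to leading order, at least log₂(1/δ) bits of coherent information. For estimating a single link, the one-way threshold is exactly the hashing point, at average fidelity 0.8738. Two-way protocols are strictly stronger. They match the observer's Fisher information on every entangled link and, when the best link is entangled, the observer's selection cost in the limit of small gaps. This follows from a general theorem: local operations and classical communication attain the Holevo bound at every distillable bipartite state.**

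***Index Terms*—Quantum Networks, Link Selection, Fidelity Estimation, Hashing Bound, Holevo Bound**

## I. Introduction

Quantum networks deliver entangled pairs to distant nodes, which spend them on teleportation, key distribution and distributed computing. The pairs are noisy, and their quality depends on the link that produced them. The end nodes must learn this quality using only local operations and classical communication (LOCC).

Liu, Li, Wang and Lui [1] cast the search for the best of $L$ links as best arm identification. Their algorithm LinkSelFiE eliminates links by network benchmarking [2], in which a qubit is teleported back and forth. Its cost bound is inverse-square in the fidelity gaps, with a constant set by the benchmarking subroutine. Later work extends the approach to paths [3]. These works fix the measurement and optimize its allocation.

Here we optimize the measurement as well. The natural target is a *co-located observer*, who holds both halves of each pair and learns from a Bell measurement whether it is faulty. No protocol can beat this observer. For the same accuracy, network benchmarking needs at least 1.5 times as many pairs, and about 7 times as many at fidelity 0.7. **On which links is a loss forced by the distance between the nodes?**

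The observer uses only the number of faulty pairs among $n$, which takes $O(\log n)$ bits to describe. So there is no obvious obstacle in the amount of information to be extracted. We show, however, that a one-way protocol cannot estimate this number efficiently unless it can also identify almost all of the individual errors. A two-way protocol can.

The paper makes three contributions.

- We give a necessary and sufficient condition for one-way protocols to attain the co-located cost of link selection (Theorem 1). We also find the exact one-way threshold for fidelity estimation (Corollary 1).
- We prove that LOCC attains the Holevo bound at every distillable state, mixed or pure, for any number of parameters (Theorem 2).
- We deduce that two-way link selection approaches the co-located cost whenever the best link is entangled and the smallest gap tends to zero (Theorem 3). Below the hashing point, this beats every one-way protocol by a constant factor.

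Sections II and III give the background and the model. Section IV presents the algorithm and the results, and Section V evaluates them on examples. Section VI discusses earlier work and Section VII lists what remains open. All proofs are in the Appendix.

## II. Background

Logarithms are natural. We write $H$ for Shannon or von Neumann entropy, $D(\cdot\|\cdot)$ for relative entropy, and $d(a,b)$ for the relative entropy between Bernoulli laws with means $a$ and $b$.

### A. Entanglement Links

Let $\sigma_0=I,\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. Let $\Phi_u$ be the state obtained by applying $\sigma_u$ to the second half of $(|00\rangle+|11\rangle)/\sqrt2$. A shared random Clifford twirl brings any pair, without changing its fidelity, to the form

$$\rho(q)=\sum_u P_q(u)\Phi_u,\qquad P_q=(1-q,\ q/3,\ q/3,\ q/3).$$

We call $u$ the *error* of the pair and $q$ the *fault rate*. In the notation of [1], the depolarizing parameter is $p=1-4q/3$ and the average fidelity is $f=1-2q/3$.

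A state is *distillable* if LOCC can turn $m$ copies into $\Omega(m)$ perfect pairs, with trace-distance error tending to zero. For $q\le 3/4$, the state $\rho(q)$ is entangled, and also distillable, exactly when $q<1/2$, that is, $f>2/3$ [4]. Its coherent information, or hashing rate, is

$$J(q)=\log2-H(P_q).$$

This function decreases on $[0,3/4]$. It vanishes at the *hashing point* $q_h\approx0.1893$, where $f\approx0.8738$.

### B. Benchmarking and Hashing

In the *single-pair test*, the source S and the destination D measure a pair in the computational basis. Their outcomes differ with probability $2q/3$. With ideal local operations, a benchmarking sequence of $m$ bounces uses $2m$ pairs and returns a bit of bias $p^{2m}$.

The *hashing measurement*, a variant of the one in [4], acts on $n$ pairs with errors $e=(e_1,\dots,e_n)$. The nodes choose a uniformly random $n$-qubit Clifford unitary $C$. Node S applies its complex conjugate, D applies $C$, and both measure all their qubits. The XOR $y_C(e)$ of their outcomes is the bit-flip part of $C\sigma_eC^\dagger$. It is linear in $e$ when errors are viewed as elements of $\mathbb F_2^{2n}$. Conjugation by $C$ makes any nonidentity Pauli uniform among nonidentity Paulis, so

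$$\Pr[y_C(e)=y_C(e')]=\frac{2^n-1}{4^n-1}<2^{-n}\qquad(e\neq e').\tag{1}$$

## III. Model

### A. Problem Definition

Link $i\in\{1,\dots,L\}$ supplies independent copies of $\rho(q_i)$. An *instance* is a vector $\mathbf q\in(0,3/4)^L$ with a unique smallest entry. In the analysis we label the optimal link 1.

A protocol is *δ-correct* if, on every instance, it halts almost surely and outputs the optimal link with probability at least $1-\delta$. Its cost, $\mathrm{Cost}_\delta(\mathbf q)$, is the expected number of pairs drawn. Every pair drawn is charged, and no other entanglement is available. Local operations are perfect, and each measurement has finitely many outcomes.

We consider two classes of protocols.

- A *two-way* protocol is any adaptive LOCC protocol.
- A *one-way* protocol draws pairs in batches, which may mix links. Node S measures all its halves of a batch jointly, and announces the result, before hearing anything more from D. Node D is unrestricted and may store qubits. Between batches, classical messages may flow in both directions.

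The single-pair test and the hashing measurement are one-way. So is network benchmarking, and hence LinkSelFiE: all its gates are Clifford gates, so the teleportation corrections can be deferred to classical postprocessing.

**Motivating Example.** Take two links with fidelities 0.95 and 0.80. The second is below the hashing point, so hashing its pairs alone cannot reveal their errors. The first has hashing rate to spare. Hashing both links together, in suitable proportions, reveals every error on both. The right criterion must therefore involve the whole allocation of pairs to links.

### B. Bandit Formulation

The co-located observer faces a Bernoulli bandit with means $q_i$. Let

$$\mathrm{Alt}_k=\{\boldsymbol\lambda\in[0,3/4]^L:\lambda_j\le\lambda_k\text{ for some }j\ne k\},$$

$$T^*(\mathbf q)=\min\Big\{\sum_i n_i:\ n_i\ge0,\ \ \sum_i n_i\,d(q_i,\lambda_i)\ge1\ \text{ for all }\boldsymbol\lambda\in\mathrm{Alt}_1\Big\}.\tag{2}$$

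Garivier and Kaufmann [5] showed that the observer's optimal cost is $(T^*+o(1))\log(1/\delta)$ as $\delta\to0$. They also showed that (2) has a unique minimizer $n^*$, that its entries are positive, and that it satisfies

$$n_1^*d(q_1,m_j)+n_j^*d(q_j,m_j)=1\quad(j\ge2),\qquad\sum_{j\ge2}\frac{d(q_1,m_j)}{d(q_j,m_j)}=1,\tag{3}$$

where $m_j=(n_1^*q_1+n_j^*q_j)/(n_1^*+n_j^*)$. Our criterion is the total coherent information of this allocation:

$$K(\mathbf q)=\sum_i n_i^*J(q_i).$$

For a single link, let $\mathcal I^{\to}(q)$ and $\mathcal I^{\leftrightarrow}(q)$ be the suprema of the Fisher information about $q$ per pair, over one-way and two-way protocols that draw a fixed number of pairs. Both are at most the co-located value $1/(q(1-q))$.

## IV. Algorithms

### A. Algorithm Design

LinkCheck guesses the optimal link from a small pilot sample and then verifies the guess. Let $\mathcal N(\mathbf q,\xi)$ be the set of points of $[0,3/4]^L$ within $\xi$ of $\mathbf q$ in every coordinate. A *$t$-check for $(k,\mathcal N)$* is a test on fixed numbers of pairs that accepts

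- with probability at most $e^{-t}$ under every $\boldsymbol\lambda\in\mathrm{Alt}_k$, and
- with probability at least $1-1/t$ under every $\boldsymbol\lambda\in\mathcal N$.

**Algorithm 1: LinkCheck**

**Input:** confidence parameter δ and a protocol class (one-way or two-way).

For $s=1,2,\dots$:

1. Set $t\leftarrow\log(1/\delta)+s$.
2. Run $\lceil\sqrt t\rceil$ single-pair tests on each link. Let $\hat q_i$ be $3/2$ times the observed disagreement rate, capped at $3/4$. Let $k$ minimize $\hat q_k$.
3. If the class contains a $t$-check for $(k,\mathcal N(\hat{\mathbf q},t^{-1/8}))$ with at most $t^2$ pairs, run one with the fewest pairs.
4. If a check was run and accepted, output $k$ and halt.

The analysis uses only two kinds of check. A *hash check* hashes pairs from all links together, and accepts if some typical error pattern explains the result. A *block check* repeats fixed measurements and inspects their empirical frequencies. We make no claim about computation time.

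### B. Theoretical Analysis

We begin with a single one-way batch. The halves held by S are maximally mixed, so the law of S's outcome does not depend on $\mathbf q$. If that outcome has measurement operator $M$, then D holds the state $\psi=M^{\mathsf T}/\operatorname{Tr}M$, corrupted by the errors of the pairs. Our main lemma says that any uncertainty D has about the individual errors costs information about their rate.

**Lemma 1 (Information Lost in a Batch).** *Let $\psi$ be any state of a system $B$ of $n=\sum_i n_i$ qubits, of which $n_i$ belong to link $i$. Let $\omega_{\mathbf q}$ be the state after each qubit of link $i$ suffers an independent Pauli error with law $P_{q_i}$. Let $e_{(i)}$ be the errors on link $i$, and put $r_i=H(e_{(i)}|B)$, computed under $\mathbf q$.*

*(a) $D(\omega_{\mathbf q}\|I/2^n)\le\sum_i\big(n_iJ(q_i)+r_i\big)$.*

*(b) For all $a,\eta\in(0,3/4)$ there is $c=c(a,\eta)>0$ such that, for all $\mathbf q,\boldsymbol\lambda\in[a,3/4]^L$,*

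$$D(\omega_{\mathbf q}\|\omega_{\boldsymbol\lambda})\le\sum_i d(q_i,\lambda_i)\big[n_i-c\,(r_i-\eta n)\big].$$

The constant $c$ does not depend on $n$ or $\psi$. The proof is in Appendix A, and Appendix B derives the following threshold.

**Corollary 1 (One-Way Fidelity Estimation).** *We have $\mathcal I^{\to}(q)=1/(q(1-q))$ for $0<q<q_h$, and $\mathcal I^{\to}(q)<1/(q(1-q))$ for $q_h<q<3/4$.*

For link selection we obtain an exact criterion, proved in Appendices C and D.

**Theorem 1 (One-Way Link Selection).** *Algorithm 1 is δ-correct in either class. Let $\mathbf q$ be an instance.*

*(a) If $K(\mathbf q)\ge1$, the one-way version of Algorithm 1 satisfies*

$$\lim_{\delta\to0}\frac{\mathrm{Cost}_\delta(\mathbf q)}{\log(1/\delta)}=T^*(\mathbf q).$$

*No δ-correct protocol, even a co-located one, has a smaller leading constant.*

*(b) If $K(\mathbf q)<1$, every family of δ-correct one-way protocols satisfies*

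$$\liminf_{\delta\to0}\frac{\mathrm{Cost}_\delta(\mathbf q)}{\log(1/\delta)}>T^*(\mathbf q).$$

*(c) If $q_1>q_h$, this lower limit is at least $(1+\kappa)T^*(\mathbf q)$, where $\kappa>0$ depends only on $q_1$ and $L$.*

We treat two-way protocols for arbitrary states. Let $\rho_\theta$, for $\theta$ near $0\in\mathbb R^k$, be a differentiable family of finite-dimensional bipartite states, and put $\rho=\rho_0$. Call a real symmetric matrix $V$ *admissible* if there are Hermitian operators $X_1,\dots,X_k$ with

$$\operatorname{Tr}\rho X_j=0,\qquad\operatorname{Tr}(\partial_l\rho)X_j=\mathbf 1[j=l],\qquad V\succeq Z:=(\operatorname{Tr}\rho X_jX_l)_{j,l}.$$

For a real weight matrix $G\succeq0$, the *Holevo bound* is the infimum of $\operatorname{Tr}GV$ over admissible $V$. It bounds $N\operatorname{Tr}G\mathcal I^{-1}$ from below for every joint measurement on $N$ copies with Fisher matrix $\mathcal I$ at $\theta=0$ [6], [7].

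**Theorem 2 (LOCC Attains the Holevo Bound).** *Suppose $\rho$ is distillable. For every admissible $V$ and every $\varepsilon>0$, there is a finite-outcome LOCC measurement on some number $N$ of copies whose Fisher matrix at $\theta=0$ satisfies*

$$N\mathcal I^{-1}\preceq V+\varepsilon I.$$

*Hence the infimum of $N\operatorname{Tr}G\mathcal I^{-1}$ over LOCC measurements equals the Holevo bound. In particular, $\mathcal I^{\leftrightarrow}(q)=1/(q(1-q))$ for all $0<q<1/2$.*

In the proof (Appendix E), the nodes distill a vanishing fraction of their copies. They use the resulting entanglement to bounce a register of $O(\log N)$ qubits $O(\sqrt N)$ times, and this register addresses the remaining copies in superposition. Appendix F converts this into a selection guarantee.

**Theorem 3 (Two-Way Link Selection).** *Fix $L$, $q_1\in(0,1/2)$ and $\varepsilon>0$. There is $\Delta_0>0$ such that, on every instance with optimal fault rate $q_1$ and $\min_{j\ge2}(q_j-q_1)\le\Delta_0$, the two-way version of Algorithm 1 satisfies*

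$$\limsup_{\delta\to0}\frac{\mathrm{Cost}_\delta(\mathbf q)}{\log(1/\delta)}\le(1+\varepsilon)T^*(\mathbf q).$$

**Remark 1 (Interaction is necessary).** Suppose $q_h<q_1<1/2$ and the smallest gap is small. Theorems 1(c) and 3 show that two-way selection is cheaper than all one-way selection, by a factor bounded away from one as the gap shrinks.

**Remark 2 (Comparison with distillation).** Degenerate codes allow one-way distillation slightly beyond $q_h$ [8]. By Corollary 1, no code moves the estimation threshold. Theorem 2 therefore has no one-way analogue, even for one-way distillable states.

**Remark 3 (Channel estimation).** In Lemma 1, $\psi$ is an arbitrary probe of $n$ parallel depolarizing channels, and hashing corresponds to a random stabilizer probe. So $q_h$ is also the exact threshold for ancilla-free parallel probes to match the ancilla-assisted Fisher information per channel use.

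## V. Performance Evaluation

The numbers below come from closed-form expressions. No simulation is involved.

### A. Link Selection

| Fidelities | $T^*$ | $K$ | One-way attains $T^*$? |
|---|---|---|---|
| (0.95, 0.90) | 139 | 32 | yes |
| (0.95, 0.80) | 22.6 | 1.67 | yes |
| (0.96, 0.76) | 13.4 | 0.83 | no |
| (0.90, 0.70) | 18.0 | −3.17 | no |

The last row is the motivating example of [1]. In the third row, hashing recovers all errors with high probability. The obstruction there is that the nodes cannot also rule out, at confidence $1-\delta$, that both links are pure noise.

### B. Fidelity Estimation

A sequence of $m$ bounces has Fisher information $2mp^{4m-2}/(1-p^{4m})$ about $p$ per pair, which is largest at $m=1$. The single-pair test has $1/(1-p^2)$, and the observer has $3/((1-p)(1+3p))$. The table shows the pairs needed for equal Fisher information, relative to the observer.

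| $f$ | Best bounce number | Single-pair test | Optimal one-way | Optimal two-way |
|---|---|---|---|---|
| 0.95 | 1.72 | 1.54 | 1 | 1 |
| 0.90 | 2.03 | 1.59 | 1 | 1 |
| 0.80 | 3.24 | 1.71 | >1 | 1 |
| 0.70 | 6.92 | 1.91 | >1 | 1 |

## VI. Related Work

Besides benchmarking-based selection [1], [3], several works estimate link noise from the outcomes of distillation [9], [10]. Miguel-Ramiro, Riera-Sàbat and Dür [11] use collective operations to reduce the number of pairs destroyed in verification. They do not charge for pairs that are inspected and kept, whereas we charge for every pair.

The closest predecessor of Theorem 2 is due to Matsumoto [12]. He showed that LOCC estimation is asymptotically as good as global estimation for entangled *pure* states, by using their own entanglement for teleportation. He also found product-state families with a gap, so our hypothesis cannot simply be dropped. Zhou, Zou and Jiang [13] attain the one-parameter quantum Cramér–Rao bound by LOCC for pure states and certain rank-two families. The states $\rho(q)$ have full rank and fall under neither result. Rippchen, Sreekumar and Berta [14] compute locally measured Stein exponents for certain data-hiding pairs of isotropic states. Entangled probes of the depolarizing channel are compared in [15], [16]. Our proof of Theorem 2 combines the standard central-limit route to the Holevo bound [6], [7] with the query-to-communication simulation of Buhrman, Cleve and Wigderson [17].

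Theorem 1 has relatives in classical distributed hypothesis testing. The hash check adapts hashing [4] in the manner of the binning scheme of Shimokawa, Han and Amari [18]. The sufficient condition $K\ge1$ parallels the rate that Watanabe [19] computed for that scheme. The proof of Lemma 1 borrows an idea of Rahman and Wagner [20], which is to reveal side information that makes the alternative hypothesis factorize. The new step is to turn this, for arbitrary entangled probes, into a decoder for each individual error.

## VII. Conclusion

Distance costs nothing, to leading order, in one-way link selection exactly when $K\ge1$. Two-way protocols remove the loss in Fisher information for every entangled link, and more generally for every distillable state.

We have not determined the optimal one-way or two-way constant at fixed gaps when $K<1$. Nor do we know $\mathcal I^{\leftrightarrow}(q)$ for separable links. Our protocols also assume perfect collective local operations, so they lack the robustness of network benchmarking to preparation and measurement errors.

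## Appendix

### A. Proof of Lemma 1

**Part (a).** We have $H(B)\ge I(e;B)=H(e)-H(e|B)$ and $H(e|B)\le\sum_i r_i$. Substitute these into $D(\omega_{\mathbf q}\|I/2^n)=n\log2-H(B)$.

**Part (b).** We use two published facts.

- *Frenkel's formula* [21], in the form of [22]. Put $E_z(\alpha\|\alpha')=\max_{0\preceq M\preceq I}\operatorname{Tr}M(\alpha-z\alpha')$ for states $\alpha,\alpha'$. Then
$$D(\alpha\|\alpha')=\int_1^\infty\Big(\frac{E_z(\alpha\|\alpha')}{z}+\frac{E_z(\alpha'\|\alpha)}{z^2}\Big)dz.$$
- *The Hayashi–Nagaoka inequality* [23]. Given operators $0\preceq T_u\preceq I$, there is a measurement $\{M_u\}$ with $I-M_u\preceq2(I-T_u)+4\sum_{v\ne u}T_v$ for every $u$.

*Step 1: one qubit.* Let $\tau$ be a state of $B$, and let $\tau_u$ be the result of applying $\sigma_u$ to one specified qubit. Let $U$ be the uniform law on the four errors, and let $P^\circ=(1+3\vartheta,1-\vartheta,1-\vartheta,1-\vartheta)/4$ be a probability vector. Put

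$$\tau^\circ=\sum_uP^\circ(u)\tau_u,\qquad\bar\tau=\frac14\sum_u\tau_u,\qquad\beta=\min_{0\preceq M\preceq I}\Big[\operatorname{Tr}(I-M)\tau_0+\sum_{u\ne0}\operatorname{Tr}M\tau_u\Big].$$

We claim that

$$D(\tau^\circ\|\bar\tau)\le D(P^\circ\|U)-\vartheta^2\beta/24.\tag{4}$$

This is trivial if $\vartheta=0$. Otherwise, by data processing, both terms in Frenkel's integrand for $(\tau^\circ,\bar\tau)$ are at most their values for $(P^\circ,U)$. Now take $1\le z\le1+|\vartheta|/2$ and write

$$\tau^\circ-z\bar\tau=\frac{1+3\vartheta-z}{4}\,\tau_0+\frac{1-\vartheta-z}{4}\sum_{u\ne0}\tau_u.$$

The two coefficients have opposite signs, and each has modulus at least $|\vartheta|/8$. The value $E_z(P^\circ\|U)$ is the sum of the positive coefficients among the four. The definition of $\beta$, applied to $M$ if $\vartheta>0$ and to $I-M$ if $\vartheta<0$, therefore gives

$$E_z(\tau^\circ\|\bar\tau)\le E_z(P^\circ\|U)-|\vartheta|\beta/8.$$

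This range of $z$ has length $|\vartheta|/2$, and $1/z\ge2/3$ on it. Integrating proves (4).

Next let $M$ attain $\beta$, and apply the Hayashi–Nagaoka inequality to $T_u=\sigma_uM\sigma_u$. The resulting measurement identifies $u$ from $\tau_u$ with error at most $4\beta$, for each $u$.

*Step 2: flags.* For qubit $x$, write $q_x,\lambda_x$ for the parameters of its link, and put $P_x=P_{q_x}$ and $Q_x=P_{\lambda_x}$. Note that $Q_x(u)\ge a/3$. Choose $\gamma\in(0,a/6]$ so small that the binary entropy of $3\gamma/a$ is at most $\eta/2$.

Under both hypotheses, flag each qubit $x$ independently with probability $\gamma/Q_x(e_x)$. Let $F$ be the set of flagged qubits. Under $\boldsymbol\lambda$, the error of a flagged qubit is uniform. Under $\mathbf q$, qubit $x$ is flagged with probability $\gamma z_x$, where

$$z_x=\sum_uP_x(u)/Q_x(u)\in[1,3/a].$$

Its error then has law $P_x^\circ\propto P_x/Q_x$. This law has the form in Step 1, with

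$$\vartheta_x=\frac{\lambda_x-q_x}{z_x\lambda_x(1-\lambda_x)},\qquad\vartheta_x^2\ge\frac{4a^2}{9}\,d(q_x,\lambda_x).\tag{5}$$

The inequality uses $d(q,\lambda)\le(q-\lambda)^2/(\lambda(1-\lambda))$ and $\lambda(1-\lambda)\le1/4$.

Let $P_x^\bullet,Q_x^\bullet$ be the error laws conditioned on no flag. Let $D_F$ be the relative entropy between the two laws of $F$. The flagging rule is the same under both hypotheses, so the classical chain rule gives

$$\sum_xd(q_x,\lambda_x)=D_F+\mathbb E_{\mathbf q}\Big[\sum_{x\notin F}D(P_x^\bullet\|Q_x^\bullet)+\sum_{x\in F}D(P_x^\circ\|U)\Big].\tag{6}$$

*Step 3: splitting the quantum relative entropy.* Let $\omega^F$ denote the state of $B$ given $F$. Data processing gives

$$D(\omega_{\mathbf q}\|\omega_{\boldsymbol\lambda})\le D_F+\mathbb E_{\mathbf q}D(\omega^F_{\mathbf q}\|\omega^F_{\boldsymbol\lambda}).$$

A uniform error depolarizes a qubit completely, so $\omega^F_{\boldsymbol\lambda}=(I/2)^{\otimes F}\otimes\operatorname{Tr}_F\omega^F_{\boldsymbol\lambda}$. With entropies computed in $\omega^F_{\mathbf q}$, and $B_{-x}$ denoting all qubits except $x$,

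$$\begin{aligned}D(\omega^F_{\mathbf q}\|\omega^F_{\boldsymbol\lambda})&=D(\operatorname{Tr}_F\omega^F_{\mathbf q}\|\operatorname{Tr}_F\omega^F_{\boldsymbol\lambda})+|F|\log2-H(B_F|B_{F^c})\\&\le\sum_{x\notin F}D(P_x^\bullet\|Q_x^\bullet)+\sum_{x\in F}\big[\log2-H(B_x|B_{-x})\big].\end{aligned}$$

Here we used data processing for the first term, and the chain rule with strong subadditivity for the rest.

The bracket for $x$ equals $D(\tau^\circ\|\bar\tau)$ from Step 1. The relevant $\tau$ is the state in which $x$ has no error and all other errors follow their laws under $\mathbf q$, conditioned on their flags. This $\tau$, and its value $\beta_x$, depend only on $F\setminus\{x\}$, which is independent of the flag of $x$. So (4) and (6) give

$$D(\omega_{\mathbf q}\|\omega_{\boldsymbol\lambda})\le\sum_xd(q_x,\lambda_x)-\sum_x\gamma z_x\,\frac{\vartheta_x^2}{24}\,\mathbb E_{\mathbf q}\beta_x.$$

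Let $\epsilon_x$ be the least probability of error in guessing $e_x$ from $(B,F)$ under $\mathbf q$. Given $F\setminus\{x\}$ and $e_x=u$, the state of $B$ is $\tau_u$. Step 1 thus gives $\epsilon_x\le4\,\mathbb E_{\mathbf q}\beta_x$. Together with (5) and $z_x\ge1$, this yields

$$D(\omega_{\mathbf q}\|\omega_{\boldsymbol\lambda})\le\sum_xd(q_x,\lambda_x)\Big[1-\frac{\gamma a^2}{216}\,\epsilon_x\Big].\tag{7}$$

*Step 4: from guessing to entropy.* Put $C_\eta=\log(6/\eta)$. Fano's inequality and the Gibbs variational inequality give

$$H(e_x|B,F)\le H(P_{\epsilon_x})\le\log(1+3e^{-C_\eta})+C_\eta\epsilon_x\le\eta/2+C_\eta\epsilon_x.$$

Also $H(F)\le\eta n/2$, by the choice of $\gamma$. Summing over the qubits $x$ of link $i$,

$$r_i\le H(F)+\sum_xH(e_x|B,F)\le\eta n+C_\eta\sum_x\epsilon_x.$$

Substituting into (7) proves (b), with $c=\gamma a^2/(216\,C_\eta)$. ∎

### B. Proof of Corollary 1

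Consider a one-way protocol, and track the relative entropy between the joint states of the classical record and D's memory under $\mathbf q$ and $\boldsymbol\lambda$. Given the record, a new batch appends an outcome of S whose law is the same under both, and a tensor factor $\omega_{\mathbf q}$ or $\omega_{\boldsymbol\lambda}$. The relative entropy therefore grows by $\mathbb E_{\mathbf q}D(\omega_{\mathbf q}\|\omega_{\boldsymbol\lambda})$. Every other step is a fixed channel and cannot increase it. After any finite number of steps,

$$D(\text{record under }\mathbf q\,\|\,\text{record under }\boldsymbol\lambda)\le\mathbb E_{\mathbf q}\sum_{\text{batches}}D(\omega_{\mathbf q}\|\omega_{\boldsymbol\lambda}).\tag{8}$$

Let $L=1$ and $q>q_h$. Relative entropy is nonnegative, so Lemma 1(a) gives $r_1\ge n|J(q)|$ in every batch. Apply Lemma 1(b) with $a=q_h$ and $\eta=|J(q)|/2$. For a protocol with $N$ pairs, the right side of (8) is then at most

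$$N\,d(q,\lambda)\,\big(1-c|J(q)|/2\big).$$

Dividing by $N(q-\lambda)^2/2$ and letting $\lambda\to q$ proves the strict inequality.

Now let $q<q_h$, and hash $n$ pairs. Write $|e|$ for the number of faults. There are $e^{nH(P_q)+o(n)}$ patterns with $\big||e|-nq\big|\le n^{2/3}$. Search among them for one with the observed hash. By (1) and Hoeffding's inequality, this recovers $e$ except with probability $o(n^{-2})$. Hence $\mathbb E\operatorname{Var}(|e|\mid C,y_C)\to0$.

The score of the observation $(C,y_C)$ is $\mathbb E[\,|e|-nq\mid C,y_C]/(q(1-q))$. Its variance is therefore $n/(q(1-q))-o(1)$. ∎

### C. Analysis of Algorithm 1

Call $\mathbf q$ *checkable at rate $T$* in a class if, for all large $t$, the class contains a $t$-check for $(1,\mathcal N(\mathbf q,2t^{-1/8}))$ with at most $Tt$ pairs. For a measurement $W$ on $b$ pairs of one link, with outcome law $W(q)$, put

$$d_W(q,\lambda)=D(W(q)\|W(\lambda))/b.$$

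**Lemma 2.** *(a) Take finitely many measurements $W_\alpha$ in the class, where $W_\alpha$ acts on $b_\alpha$ pairs of link $i(\alpha)$, and numbers $\nu_\alpha>0$. Suppose that*

$$\sum_\alpha\nu_\alpha\,d_{W_\alpha}(q_{i(\alpha)},\lambda_{i(\alpha)})\ge1\quad\text{for all }\boldsymbol\lambda\in\mathrm{Alt}_1.$$

*Then $\mathbf q$ is checkable at every rate above $\sum_\alpha\nu_\alpha$.*

*(b) Algorithm 1 is δ-correct. If $\mathbf q$ is checkable at rate $T$, then $\limsup_{\delta\to0}\mathrm{Cost}_\delta(\mathbf q)/\log(1/\delta)\le T$.*

*Proof.* (a) Fix $\eta>0$. Run $W_\alpha$ a total of $\lceil(1+\eta)\nu_\alpha t/b_\alpha\rceil$ times. Accept if every empirical law $\hat W_\alpha$ is within $t^{-1/9}$ of $W_\alpha(q_{i(\alpha)})$ in each coordinate.

Outcome probabilities are polynomials in the fault rate, so they move by $O(t^{-1/8})$ on $\mathcal N(\mathbf q,2t^{-1/8})$. Hoeffding's inequality then gives acceptance probability at least $1-1/t$ there, for large $t$.

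On $\mathrm{Alt}_1$, the method of types bounds the acceptance probability by $t^{O(1)}e^{-(1+\eta)t\mu_t}$, where

$$\mu_t=\inf\sum_\alpha\frac{\nu_\alpha}{b_\alpha}D\big(\hat W_\alpha\|W_\alpha(\lambda_{i(\alpha)})\big).$$

The infimum runs over accepted empirical laws and $\boldsymbol\lambda\in\mathrm{Alt}_1$. This set of alternatives is compact and relative entropy is lower semicontinuous, so $\liminf\mu_t\ge1$. The bound is therefore below $e^{-t}$ for large $t$.

(b) Phase $s$ outputs a wrong link with probability at most $\delta e^{-s}$, and these terms sum to less than δ.

By Hoeffding's inequality, the pilot estimate lies in $\mathcal N(\mathbf q,t^{-1/8})$ except with probability at most $2L\exp(-\frac89t^{1/4})$. When it does and $t$ is large, we have $k=1$ and

$$\mathbf q\in\mathcal N(\hat{\mathbf q},t^{-1/8})\subseteq\mathcal N(\mathbf q,2t^{-1/8}).$$

The chosen check then uses at most $Tt$ pairs and accepts with probability at least $1-1/t$. Otherwise it uses at most $t^2$ pairs.

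So as $t\to\infty$, a phase has expected cost at most $(T+o(1))t$ and halts with probability $1-o(1)$. The phases use fresh pairs, and summing over them gives the stated bound.

Finally, (a) with single-pair tests shows that every instance is checkable at some finite rate. Hence the algorithm halts almost surely on every instance. ∎

### D. Proof of Theorem 1

*A bound for all protocols.* Fix a δ-correct protocol with $\delta<1/2$ and finite cost. Let $N_i$ be the expected number of pairs it draws from link $i$ under $\mathbf q$, and put $N=\sum_iN_i$. Let $t_\delta=d(1-\delta,\delta)$, so that $t_\delta\sim\log(1/\delta)$.

The probability of outputting link 1 within $s$ steps is continuous in $\boldsymbol\lambda$. It is at most δ on instances whose optimal link is not 1. These are dense in $\mathrm{Alt}_1$, so the bound holds on all of $\mathrm{Alt}_1$. Under $\mathbf q$, the same probability tends to at least $1-\delta$ as $s\to\infty$.

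Each pair drawn from link $i$ adds $d(q_i,\lambda_i)$ to the relative entropy between the full states of the protocol. Data processing therefore gives

$$t_\delta\le\sum_iN_i\,d(q_i,\lambda_i)\qquad(\boldsymbol\lambda\in\mathrm{Alt}_1).$$

Thus $(N_i/t_\delta)_i$ is feasible in (2), and $N\ge T^*t_\delta$.

*Part (a).* By this bound and Lemma 2(b), it suffices to show that $\mathbf q$ is one-way checkable at every rate above $T^*$. Fix $\eta>0$. Draw $n_i=\lceil(1+\eta)n_i^*t\rceil$ pairs from link $i$, and hash all $n=\sum_in_i$ pairs together. Let $\mathcal T$ be the set of error patterns whose fault fraction on each link $i$ is within $3t^{-1/8}$ of $q_i$. Accept if some pattern in $\mathcal T$ has the observed hash.

On $\mathcal N(\mathbf q,2t^{-1/8})$, Hoeffding's inequality puts the true pattern in $\mathcal T$ with probability at least $1-1/t$ for large $t$. Under $\boldsymbol\lambda\in\mathrm{Alt}_1$, (1) bounds the acceptance probability by

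$$\Pr\nolimits_{\boldsymbol\lambda}[e\in\mathcal T]+|\mathcal T|\,2^{-n}.$$

The argument of Lemma 2(a), applied to the fault indicators and the constraint in (2), bounds the first term by $e^{-(1+\eta)t+o(t)}$, uniformly in $\boldsymbol\lambda$. Counting patterns gives $|\mathcal T|\le\exp(\sum_in_iH(P_{q_i})+o(t))$, so the second term is at most $e^{-(1+\eta)Kt+o(t)}$. Since $K\ge1$, the sum is below $e^{-t}$ for large $t$.

*Two inequalities for one-way protocols.* Let $R_i$ be the expected sum of $r_i$ over all batches, and put $R=\sum_iR_i\ge0$. By (8) and the same test event as above,

$$t_\delta\le\mathbb E_{\mathbf q}\sum_{\text{batches}}D(\omega_{\mathbf q}\|\omega_{\boldsymbol\lambda})\qquad(\boldsymbol\lambda\in\mathrm{Alt}_1).$$

First take $\boldsymbol\lambda=(3/4,\dots,3/4)$, for which $\omega_{\boldsymbol\lambda}$ is maximally mixed. Lemma 1(a) gives

$$t_\delta\le\sum_iN_iJ(q_i)+R.\tag{9}$$

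Next, for $j\ge2$, let $\boldsymbol\lambda^j$ be $\mathbf q$ with entries 1 and $j$ replaced by $m_j$. Lemma 1(b), with $a=q_1$, gives

$$t_\delta\le\sum_id(q_i,\lambda_i^j)\big[N_i-c(R_i-\eta N)\big].$$

Put $\pi_j=1/d(q_j,m_j)$. By (3), we have $\sum_j\pi_jd(q_i,\lambda_i^j)=1$ for every $i$, and $\sum_j\pi_j=T^*$. Multiplying by $\pi_j$ and summing over $j$ yields

$$T^*t_\delta\le N-c(q_1,\eta)\,(R-L\eta N).\tag{10}$$

*Part (b).* Suppose $N/t_\delta\to T^*$ along a sequence $\delta\to0$. Every limit point of the feasible vectors $(N_i/t_\delta)_i$ minimizes (2), so $N_i/t_\delta\to n_i^*$. By (10), $\limsup R/t_\delta\le L\eta T^*$ for every small $\eta>0$. Hence $R/t_\delta\to0$. Dividing (9) by $t_\delta$ now gives $K\ge1$, contrary to the hypothesis.

*Part (c).* Here $J(q_i)\le J(q_1)<0$ for all $i$, so (9) gives $R\ge|J(q_1)|N$. With $\eta=|J(q_1)|/(2L)$, inequality (10) gives

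$$T^*t_\delta\le N\big(1-c|J(q_1)|/2\big).$$

Take $\kappa=c|J(q_1)|/2$. ∎

### E. Proof of Theorem 2

After adding a small multiple of the identity, we may assume $V\succ0$.

*Step 1: making the covariance real.* Choose vectors $y_j\in\mathbb C^k$ with $\langle y_j|y_l\rangle=(V-Z)_{jl}$. To each copy, S attaches a local ancilla $\mathbb C|0\rangle\oplus\mathbb C^k$ in the state $|0\rangle$. Put

$$\tilde\rho_\theta=\rho_\theta\otimes|0\rangle\langle0|,\qquad Y_j=X_j\otimes I+I\otimes\big(|y_j\rangle\langle0|+|0\rangle\langle y_j|\big).$$

Then

$$\operatorname{Tr}\tilde\rho Y_j=0,\qquad\operatorname{Tr}(\partial_l\tilde\rho)Y_j=\mathbf 1[j=l],\qquad\operatorname{Tr}\tilde\rho Y_jY_l=V_{jl}.\tag{11}$$

On $n$ copies, let $Y_j^{(n)}=n^{-1/2}\sum_xY_{j,x}$, where $Y_{j,x}$ acts on copy $x$. We use the local parameter $h=\sqrt n\,\theta$.

*Step 2: an efficient joint measurement.* For an integer $\ell\ge1$, the test $(j,\ell)$ has Kraus operators

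$$\tfrac12\big(I\pm i\exp(iY_j^{(n)}/\ell)\big).$$

It is a Hadamard test, using one controlled application of this exponential. Fix an infinite list of tests in which each $(j,\ell)$ occurs infinitely often, and perform the first $M$ in order.

Each outcome operator is a linear combination of products $\prod_v\exp(it_vY_{j_v}^{(n)})$, with coefficients and times independent of $n$. Such a product equals $w^{\otimes n}$, where $w=\prod_v\exp(it_vY_{j_v}/\sqrt n)$. Put $s_j=\sum_{v:j_v=j}t_v$. Taylor expansion, (11) and the symmetry of $V$ give

$$\operatorname{Tr}\tilde\rho w=1-\frac{s^{\mathsf T}Vs}{2n}+O(n^{-3/2}),\qquad\operatorname{Tr}(\partial_l\tilde\rho)w=\frac{is_l}{\sqrt n}+O(n^{-1}).$$

So at $h=0$, the expectation of $w^{\otimes n}$ tends to $e^{-s^{\mathsf T}Vs/2}$, and its derivative in $h_l$ tends to $is_le^{-s^{\mathsf T}Vs/2}$. These are the value and derivative of $\mathbb Ee^{is\cdot\zeta}$ for a Gaussian vector $\zeta$ with mean $h$ and covariance $V$.

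Hence the outcome probabilities, and their first derivatives at $h=0$, converge to those of a classical experiment. In it, $\zeta$ is drawn once, and each test $(j,\ell)$ independently returns $\pm$ with probability $(1\mp\sin(\zeta_j/\ell))/2$. Every outcome string has positive probability in this experiment. So the Fisher matrices about $h$ converge as $n\to\infty$, and their limit is

$$\mathcal I_M=\operatorname{Cov}\big(\mathbb E[V^{-1}\zeta\mid\text{first }M\text{ outcomes}]\big).$$

By the strong law, the infinite outcome sequence determines every $\sin(\zeta_j/\ell)$, and hence $\zeta$, almost surely. Martingale convergence in $L^2$ gives $\mathcal I_M\to V^{-1}$. Fix $M$ with $\mathcal I_M^{-1}\prec V+\varepsilon I$.

*Step 3: implementation with $O(\sqrt n\log n)$ perfect pairs.* We use the following Hamiltonian simulation theorem [24], [25]. Suppose a Hermitian operator $A$ is the block of a unitary $\mathcal U$ on which the ancillas are in the zero state. Then $e^{i\tau A}$ can be implemented to error $\xi$ with $O(|\tau|+\log(1/\xi))$ controlled uses of $\mathcal U^{\pm1}$, together with gates on ancillas alone.

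Let S hold the control qubit of a Hadamard test, and take

$$A=|1\rangle\langle1|\otimes\frac1n\sum_x\frac{Y_{j,x}}{\|Y_j\|}.$$

Let $\mathcal W$ be a unitary dilation of $|1\rangle\langle1|\otimes Y_j/\|Y_j\|$ that uses one extra qubit. The nodes realize $\mathcal U$ as follows.

1. S prepares a uniform superposition of indices $x\in\{1,\dots,n\}$. Controlled on $x$, it swaps its part of copy $x$ into a travelling register.
2. S teleports this register, the index, the control qubits and the extra qubit to D.
3. Controlled on $x$, D applies $\mathcal W$, using its own part of copy $x$. It then teleports the received systems back.
4. S undoes the swap and the preparation of the index.

The zero block of this unitary is $A$, and one use consumes $O(\log n)$ perfect pairs. Its inverse and its controlled versions are realized in the same way. All other gates are local to S.

Take $\tau=\|Y_j\|\sqrt n/\ell$ and $\xi=1/n$. All $M$ tests together then consume $O(\sqrt n\log n)$ perfect pairs. Their outcome operators are within $o(1)$ in operator norm of those in Step 2.

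*Step 4: obtaining the perfect pairs.* The nodes distill $m=\lceil n^{3/4}\rceil$ additional copies. At $\theta=0$ this supplies enough pairs, with trace-distance error $o(1)$. The outcome probabilities at $h=0$ therefore keep their limits. It remains to check the derivatives.

For $v\in\ker\rho$, the function $\langle v|\rho_\theta|v\rangle$ has a minimum at $\theta=0$. So the compression of $\partial_l\rho$ to $\ker\rho$ vanishes. It follows that $\partial_l\rho=(\Lambda\rho+\rho\Lambda)/2$ for some Hermitian $\Lambda$ with $\operatorname{Tr}\rho\Lambda=0$. By Cauchy–Schwarz, for every number $b$ of copies,

$$\|\partial_l(\rho^{\otimes b})\|_1\le\Big\|\Big(\sum_{x\le b}\Lambda_x\Big)\rho^{\otimes b}\Big\|_1\le\sqrt{b\operatorname{Tr}\rho\Lambda^2}.\tag{12}$$

By the product rule, the $h_l$-derivative of an outcome probability has two terms.

- The term from the $m$ distilled copies is $O(\sqrt{m/n})=o(1)$, by (12).
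- The term from the $n$ main copies pairs an effective outcome operator with $n^{-1/2}\partial_l(\rho^{\otimes n})$. The latter has bounded trace norm, by (12). The effective operator is within $o(1)$ of the ideal one, so this term has the same limit as in Step 2.

The resulting LOCC measurement uses $N=n+m$ copies, and its Fisher matrix about $\theta$ is $n(\mathcal I_M+o(1))$. Since $N/n\to1$, the claimed inequality holds for large $n$.

For a link, take $X_1=(1-q)I-\Phi_0$ and $V=q(1-q)$. ∎

### F. Proof of Theorem 3

Fix $\eta\in(0,1)$. By Theorem 2, some LOCC measurement $W$ has Fisher information per pair above $(1-\eta)/(q_1(1-q_1))$ at $q_1$. Since $\rho(q_1)$ has full rank, every nonzero outcome operator of $W$ has positive probability there. Taylor expansion then gives $\xi>0$ such that

$$d_W(a,b)\ge(1-\eta)\,d(a,b)\qquad\text{for all }a,b\in[q_1-\xi,\,q_1+\xi].$$

Apply Lemma 2(a) with two measurements on each link $i$: the measurement $W$ at rate $n_i^*/(1-\eta)$, and the single-pair test at rate $18/\xi^2$. To verify its hypothesis, take $\boldsymbol\lambda$ with $\lambda_j\le\lambda_1$ for some $j\ge2$.

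- Suppose $|\lambda_i-q_i|\ge\xi/4$ for some $i$. By Pinsker's inequality, the single-pair tests on link $i$ contribute at least $(18/\xi^2)\cdot2(\xi/6)^2=1$.
- Otherwise $q_j<q_1+\xi/2$, so $q_j$, $\lambda_1$ and $\lambda_j$ all lie within $\xi$ of $q_1$. The uses of $W$ on links 1 and $j$ then contribute at least $n_1^*d(q_1,\lambda_1)+n_j^*d(q_j,\lambda_j)$. This is at least 1, by the constraint in (2) for the alternative that changes only these two links.

Lemma 2 now gives

$$\limsup_{\delta\to0}\frac{\mathrm{Cost}_\delta(\mathbf q)}{\log(1/\delta)}\le\frac{T^*}{1-\eta}+\frac{18L}{\xi^2}.$$

The alternative that lowers $q_j$ to $q_1$ shows that $T^*\ge1/d(q_j,q_1)$ for every $j\ge2$. So $T^*\to\infty$ as the smallest gap tends to zero, while $\xi$ depends only on $q_1$ and $\eta$. Choosing first $\eta$ and then $\Delta_0$ small enough completes the proof. ∎
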